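# Stability and Diversity of Graph Generation from a Closest Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph generator SteinGen of Reinert and Xu resamples edges from estimated conditional probabilities. The theorem behind it states that, under weak dependence, small errors in these probabilities cause only a small error in the resulting distribution. We prove this theorem in a few lines, for every $p$-norm, with the same constant and without its irreducibility assumption. Following a classical idea from the theory of Gibbs measures, we take a coupling of least expected Hamming distance and resample one coordinate once. The same coupling gives the diversity guarantee for exponential random graph models. The accompanying consistency proposition is false as stated; we give counterexamples and prove two corrected versions.

## 1. Introduction

Generating graphs that resemble a single observed graph is difficult because the joint law of the edges is rarely accessible. In an exponential random graph model (ERGM), however, the law of one edge given all the others is explicit. SteinGen (Reinert and Xu, 2024) estimates these conditional laws by counting, and uses the estimates to resample one vertex pair at a time.

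The link between conditional laws and the joint law is the stability theorem in Section 4.4 of Reinert and Xu (2024). It is the only theorem of that paper, and it underlies the comparison with Bernoulli random graphs on which their consistency and diversity propositions rely. It is taken from Reinert and Ross (2019, Theorem 2.1). Their proof solves a Stein equation for the continuous-time Glauber dynamics and compares two generators. It then bounds the increments of the solution by following coupled trajectories for all time. Bresler and Nagaraj (2019) developed a similar method independently.

The theorem also follows, by Hölder's inequality, from the comparison theorem of Dobrushin (1970) and Föllmer (1982); see Corollary 2.6 of Rebeschini and van Handel (2014). The classical proof of that result improves a vector of estimates repeatedly and passes to a limit. Rebeschini and van Handel instead iterate a Markov kernel.

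The proof given here uses no Stein equation, Markov chain, iteration or series, and it calls on none of these results. Its starting idea is not new. That a local modification cannot improve an optimal coupling is the "surgery" argument associated with Dobrushin and Shlosman (1985). Marton (2015) uses optimal couplings under a 2-norm condition on the influences. For ERGMs, Hamming couplings with Bernoulli random graphs are studied by Ganguly and Nam (2019) and Winstein (2026). Our observation is that one surgery step yields the whole stability theorem, for all $p$ at once.

Section 2 fixes notation. **Section 3 contains the complete proof of the stability theorem.** Section 4 applies it to consistency and diversity. The diversity proposition is recovered with a rate. The consistency proposition cannot be recovered at its stated strength, as Section 5 shows, so Section 4 proves weaker statements in its place. Section 6 discusses what remains open.

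## 2. Conditional probabilities and their estimation

**Notation.** For $x\in\{0,1\}^N$ and $s\in[N]=\{1,\dots,N\}$, let $x^{(s,1)}$ and $x^{(s,0)}$ be obtained by setting $x_s$ to $1$ and to $0$, and let $x_{-s}$ be obtained by deleting it. Put
$$\Delta_sf(x)=f(x^{(s,1)})-f(x^{(s,0)}),\qquad \|\Delta_sf\|=\max_x|\Delta_sf(x)|.$$
For a coupling of random vectors $X,Y\in\{0,1\}^N$, write $d_s=\mathbb P(X_s\ne Y_s)$ and $d=(d_1,\dots,d_N)$. Changing $X$ into $Y$ one coordinate at a time gives
$$\mathbb E|f(X)-f(Y)|\le\sum_r\|\Delta_rf\|\,d_r. \tag{1}$$

### 2.1 Glauber dynamics and influences

Let
$$q^X_s(x)=\mathbb P(X_s=1\mid X_{-s}=x_{-s}).$$
If the conditioning event is null, fix any value in $[0,1]$ depending only on $x_{-s}$. By the definition of conditional probability, redrawing $X_s$ with success probability $q^X_s(X)$ preserves the law of $X$. A step of the *Glauber dynamics* does this at a uniformly chosen coordinate.

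The *influence matrix* of $X$ has entries $\hat R_{sr}=\|\Delta_rq^X_s\|$. Section 3 needs nothing beyond this point.

### 2.2 Exponential random graphs

Take $N=\binom n2$ and identify coordinates with vertex pairs. Fix connected graphs $H_1,\dots,H_L$, where $H_\ell$ has $\nu_\ell$ vertices and $e_\ell\ge1$ edges, and $H_1$ is a single edge. Let $t_\ell(x)$ be the number of edge-preserving injections of $H_\ell$ into $x$, divided by the falling factorial $(n)_{\nu_\ell-2}$.

For fixed $\beta\in\mathbb R^L$, the model $\mathrm{ERGM}(\beta,t)$ gives $x$ probability proportional to $\exp(\beta^\top t(x))$. With $\sigma(z)=e^z/(1+e^z)$, its conditional probabilities are
$$q_s(x)=\sigma\big(\beta^\top\Delta_st(x)\big).$$

Put $\Phi(a)=\sum_\ell\beta_\ell e_\ell a^{e_\ell-1}$. Written out, the assumption of Reinert and Xu is the following.

**Assumption 1.** *We have $\alpha:=\frac12\sum_\ell|\beta_\ell|e_\ell(e_\ell-1)<1$, and $a^*$ is the unique solution of $a=\sigma(2\Phi(a))$ in $[0,1]$.*

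Note that $0<a^*<1$. We write $\mathrm{ER}(a)$ for the Bernoulli random graph with edge probability $a$. In statements about ERGMs, $n$ is large, and $C$ denotes a constant that depends only on $\beta,H_1,\dots,H_L$ and may change from line to line.

### 2.3 The counting estimator

Let $N_k(x)$ be the number of pairs $s$ with $\Delta_st(x)=k$, and let $n_k(x)$ be the number of these that are edges. The estimator of $\sigma(\beta^\top k)$ is $n_k/N_k$, read as $0$ when $N_k=0$. Write $\hat q_s(x)$ for its value at $k=\Delta_st(x)$. A step of SteinGen is a Glauber step with $\hat q_s$ in place of $q_s$.

## 3. Stability from a closest coupling

Suppose that $X$ and $Y$ are coupled as closely as possible. Resampling coordinate $s$ in both gives another coupling, which cannot be closer. This fact alone bounds $d_s$.

**Theorem 1 (Stability).** *Let $X,Y\in\{0,1\}^N$ be random vectors, and let $1\le p\le\infty$ have conjugate exponent $p'$. Suppose that the influence matrix of $X$ satisfies $\hat R\le R$ entrywise, where the operator norm of $R$ satisfies $\|R\|_p\le1-\varepsilon$ for some $\varepsilon>0$. Set*
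$$v_s(y)=|q^X_s(y)-q^Y_s(y)|,\qquad b_s=\mathbb E\,v_s(Y).$$
*Then there is a coupling with $\|d\|_p\le\varepsilon^{-1}\|b\|_p$. For every $h:\{0,1\}^N\to\mathbb R$, with $c_s=\|\Delta_sh\|$,*
$$|\mathbb Eh(X)-\mathbb Eh(Y)|\le\varepsilon^{-1}\|c\|_{p'}\|b\|_p\le\varepsilon^{-1}\|c\|_{p'}\,\mathbb E\|v(Y)\|_p .$$

**Proof.** The couplings of $X$ and $Y$ form a nonempty compact set, so we may choose one that minimises $\sum_rd_r$. Fix $s$, take an independent uniform variable $U$ on $[0,1]$, and replace
$$X_s\ \text{ by }\ \mathbb 1\big(U\le q^X_s(X)\big),\qquad Y_s\ \text{ by }\ \mathbb 1\big(U\le q^Y_s(Y)\big).$$
This preserves both marginal laws and every $d_r$ with $r\neq s$. By minimality it cannot decrease $d_s$. Hence, using the triangle inequality and (1),
$$d_s\le\mathbb E|q^X_s(X)-q^Y_s(Y)|\le\mathbb E|q^X_s(X)-q^X_s(Y)|+b_s\le(Rd)_s+b_s .$$
This holds for every $s$, so $\|d\|_p\le(1-\varepsilon)\|d\|_p+\|b\|_p$, which is the first claim. By (1) and Hölder's inequality, $|\mathbb Eh(X)-\mathbb Eh(Y)|\le\|c\|_{p'}\|d\|_p$. Finally, $\|b\|_p\le\mathbb E\|v(Y)\|_p$ by convexity of the norm. ∎

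**Remark 2.**

1. The outer inequality is exactly the conclusion stated by Reinert and Xu (2024) and by Reinert and Ross (2019). Both also assume that the Glauber dynamics of $X$ is irreducible, which the proof does not need.
2. The sharper middle bound, with the expectation inside the norm, is the one given by the Dobrushin–Föllmer theorem.
3. The coupling depends on neither $p$ nor $h$. With $p=\infty$ it controls each coordinate separately, which is how we use it next.

## 4. Theoretical analysis for ERGMs

The guarantees on consistency (Section 4.1) and diversity (Section 4.2) both come from the following consequence of Theorem 1. It is a coupling form of Theorem 1.7 of Reinert and Ross (2019), and the variance count is that of their Remark 1.9. Put $k^*_\ell=2e_\ell(a^*)^{e_\ell-1}$, so that $\sigma(\beta^\top k^*)=a^*$.

**Proposition 3.** *Under Assumption 1, $X\sim\mathrm{ERGM}(\beta,t)$ and $Z\sim\mathrm{ER}(a^*)$ can be coupled so that, for every $s$, each of*
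$$\mathbb P(X_s\ne Z_s),\qquad\mathbb E|\Delta_st(X)-k^*|,\qquad\mathbb E|q_s(X)-a^*|$$
*is at most $Cn^{-1/2}$.*

**Proof.** We have
$$\Delta_st_\ell(x)=\frac1{(n)_{\nu_\ell-2}}\sum_\iota\ \prod_{r\in\iota(E(H_\ell))\setminus\{s\}}x_r, \tag{2}$$
where $\iota$ runs over the $2e_\ell(n-2)_{\nu_\ell-2}$ injections that send an edge of $H_\ell$ onto $s$. Each product has $e_\ell-1$ factors, so
$$\sum_r\|\Delta_r\Delta_st_\ell\|\le2e_\ell(e_\ell-1). \tag{3}$$
Since $\sigma$ is $\frac14$-Lipschitz, $\|\hat R\|_\infty\le\alpha<1$.

At $x=Z$, the mean of (2) is $k^*_\ell+O(1/n)$. Two of the products are independent unless the images of their injections share a vertex outside $s$. This happens for a fraction $O(1/n)$ of the pairs of injections, so the variance is $O(1/n)$. Thus
$$\mathbb E|\Delta_st(Z)-k^*|\le Cn^{-1/2},\qquad b_s=\mathbb E|q_s(Z)-a^*|\le Cn^{-1/2}.$$
Theorem 1 with $Y=Z$ and $p=\infty$ gives the first bound. Then (1) and (3) give $\mathbb E|\Delta_st(X)-\Delta_st(Z)|\le Cn^{-1/2}$, and hence the second. The third follows from the second because $\sigma$ is Lipschitz. ∎

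### 4.1 Consistency

Section 4.1 of Reinert and Xu (2024) asserts that, under Assumption 1, $n_k/N_k$ is consistent for $\sigma(\beta^\top k)$ as $n\to\infty$. Section 5 below shows that both the value $k$ and the model have to be restricted.

We evaluate the estimator where the algorithm does, at a uniformly chosen pair. We take the statistics to be stars and triangles, as in the Markov graphs of Frank and Strauss (1986). This covers the statistics of all four models simulated by Reinert and Xu.

**Proposition 4.** *Let $X\sim\mathrm{ERGM}(\beta,t)$ satisfy Assumption 1, with each $H_\ell$ an edge, a star or a triangle. Then*
$$\frac1N\sum_s\mathbb E|\hat q_s(X)-q_s(X)|\le Cn^{-1/30}.$$

The proof needs a bound on the point probabilities of edge counts. We obtain it with auxiliary variables of the kind introduced by Edwards and Sokal (1988).

**Lemma 5.** *For any ERGM, any set $A$ of at least $n^{2/3}$ pairs and any integer $j$,*
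$$\mathbb P\Big(\sum_{s\in A}X_s=j\ \Big|\ (X_r)_{r\notin A}\Big)\le Cn^{-1/3}.$$

**Proof.** By conditioning on further pairs, we may assume $|A|=m=\lceil n^{2/3}\rceil$. In the multilinear polynomial $\beta^\top t(x)$, the monomials containing a given pair have total absolute coefficient at most $C$. For two given pairs the total is at most $C/n$, because two pairs cover at least three vertices. The conditional law of $y=(X_s)_{s\in A}$ is therefore proportional to
$$\exp\Big(\sum_{s\in A}\theta_sy_s+\sum_{F\subseteq A,\ |F|\ge2}u_F(y)\Big),\qquad u_F(y)=|w_F|+w_F\prod_{s\in F}y_s\ge0,$$
with $|\theta_s|\le C$ and $\sum_{F\ni s}|w_F|\le Cm/n$.

Given $y$, mark each $F$ independently with probability $1-e^{-u_F(y)}\le2|w_F|$. Call a pair in $A$ *free* if it lies in no marked set. Each pair fails to be free with probability at most $Cm/n$. By Markov's inequality, at least $m/2$ pairs are free except with probability $Cm/n$.

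The joint law of $y$ and the marks is proportional to
$$\prod_{s\in A}e^{\theta_sy_s}\prod_{F\text{ marked}}\big(e^{u_F(y)}-1\big).$$
Hence, given the marks and the other coordinates, the free coordinates are independent Bernoulli variables with parameters $\sigma(\theta_s)$. These parameters are bounded away from $0$ and $1$.

By Fourier inversion, a sum of independent Bernoulli variables with variance $V$ has point probabilities at most $\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2V\sin^2(z/2)}\,dz\le CV^{-1/2}$. The probability in the lemma is thus at most $Cm/n+Cm^{-1/2}\le Cn^{-1/3}$. ∎

The rest is a second moment bound for conditionally centred sums. This device is familiar from inference for random fields; see Besag (1974), Chatterjee (2007) and Deb (2025).

**Proof of Proposition 4.** For $s=\{i,j\}$ with $i<j$, let $T_s\in\mathbb Z^3$ count the vertices outside $s$ that are adjacent to $i$, to $j$, and to both. If $T_s=(\tau_1,\tau_2,\tau_3)$, then adding the edge $s$ creates

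- $m\{(\tau_1)_{m-1}+(\tau_2)_{m-1}\}$ injections of the star with $m$ edges, and
- $6\tau_3$ injections of the triangle.

So $\Delta_st$ is a function of $T_s$, and the function is the same for every $s$. Define
$$W_\tau=\sum_s\big(X_s-q_s(X)\big)\,\mathbb 1(T_s=\tau).$$
Grouping the pairs by the value of $\Delta_st$ gives
$$\sum_s|\hat q_s(X)-q_s(X)|=\sum_k\big|n_k-\sigma(\beta^\top k)N_k\big|\le\sum_\tau|W_\tau|. \tag{4}$$

*Typical values.* Put $K=n^{1/30}$, and let $B$ be the set of integer triples within distance $K\sqrt n$ of $n\,(a^*,a^*,(a^*)^2)$. Then $|B|\le CK^3n^{3/2}$. Proposition 3 and (1) give $\mathbb E|T_s(X)-T_s(Z)|\le C\sqrt n$, and the coordinates of $T_s(Z)$ are binomial. Markov's inequality therefore gives
$$\sum_{\tau\notin B}\mathbb E|W_\tau|\le\sum_s\mathbb P(T_s\notin B)\le CN/K. \tag{5}$$

*Disjoint pairs.* The $s$-term of $W_\tau$ has mean zero given $X_{-s}$. If $r\cap s=\emptyset$, the $r$-term is a function of $X_{-s}$, so the two terms are orthogonal. All terms have absolute value at most $1$, whence
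$$\sum_{\tau\in B}\mathbb EW_\tau^2\le N+\sum_{(r,s):\,|r\cap s|=1}\mathbb P(T_r=T_s\in B). \tag{6}$$

*Pairs with a common vertex.* Let $s=\{i,j\}$ and $r=\{i,l\}$, with the three vertices in any order. Condition on all pairs except the pairs $\{l,u\}$ with $u\notin\{i,j,l\}$. This fixes $T_s$ and the neighbours of $i$. Split the remaining pairs into $A_1$ and $A_0$, according to whether or not $u$ is adjacent to $i$.

If $T_s\in B$, both sets have at least $n^{2/3}$ elements. The event $T_r=T_s$ prescribes the number of edges in $A_1$ and in $A_1\cup A_0$, and hence also in $A_0$. Applying Lemma 5 to $A_1$ and then to $A_0$ bounds its conditional probability by $Cn^{-2/3}$. There are at most $n^3$ choices of $(r,s)$, so (6) is at most $Cn^{7/3}$.

By (4), (5) and the Cauchy–Schwarz inequality,
$$\frac1N\sum_s\mathbb E|\hat q_s(X)-q_s(X)|\le\frac CK+\frac CN\big(K^3n^{3/2}\,n^{7/3}\big)^{1/2}\le\frac CK+CK^{3/2}n^{-1/12}\le Cn^{-1/30}.\qquad∎$$

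For arbitrary statistics, consistency is restored by pooling nearby values. Let $\tilde q_s(x)$ be the edge frequency among the pairs $r$ with $|\Delta_rt(x)-\Delta_st(x)|\le2n^{-1/4}$.

**Proposition 6.** *For every ERGM satisfying Assumption 1,*
$$\frac1N\sum_s\mathbb E|\tilde q_s(X)-q_s(X)|\le Cn^{-1/4}.$$

**Proof.** Call $s$ *good* if $|\Delta_st(X)-k^*|\le n^{-1/4}$, and let $\eta$ be the fraction of pairs that are not good. Proposition 3 gives $\mathbb E\eta\le Cn^{-1/4}$.

Let $\bar X$ be the edge density. The pool of a good pair contains all good pairs, so $|\tilde q_s-\bar X|\le\eta$ for good $s$. Hence $N^{-1}\sum_s|\tilde q_s-\bar X|\le2\eta$. By Proposition 3 again, $\mathbb E|\bar X-a^*|$ and $\mathbb E|q_s(X)-a^*|$ are both at most $Cn^{-1/2}$. ∎

### 4.2 Diversity

The next statement is the proposition in Section 4.2 of Reinert and Xu (2024), with a rate added.

**Proposition 7.** *Under Assumption 1, start the Glauber dynamics from $X\sim\mathrm{ERGM}(\beta,t)$. The expected Hamming distance between any two consecutive states is $2a^*(1-a^*)+O(n^{-1/2})$.*

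**Proof.** Every state has the law of $X$. Given the chosen pair $s$ and $X_{-s}$, the old and new values at $s$ are independent Bernoulli variables with parameter $q_s(X)$. The expected distance is therefore
$$\frac1N\sum_s\mathbb E\big[2q_s(X)(1-q_s(X))\big].$$
The map $a\mapsto2a(1-a)$ is 2-Lipschitz on $[0,1]$, so Proposition 3 gives the result. ∎

In the setting of Proposition 4, the same limit holds for the first step of SteinGen itself. Indeed, replacing $q_s$ by $\hat q_s$ changes the probability of a flip at $s$ by $|\hat q_s-q_s|$.

## 5. Counterexamples to unrestricted consistency

### 5.1 A value that is not observed

Take the edge–triangle model, with any $\beta$ satisfying Assumption 1, and let $k=(2,0)$. The event $\Delta_st(X)=k$ says that the ends of $s$ have no common neighbour. It has positive probability for every $n$, and the conditional edge probability on it is $\sigma(2\beta_1)>0$.

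By (2), all $q_s$ are at least some $\delta>0$ that does not depend on $n$. A vertex $u\notin s$ is therefore a common neighbour with probability at least $\delta^2$, given all pairs other than the two joining $u$ to $s$. It follows that
$$\mathbb P(N_k\ge1)\le N(1-\delta^2)^{n-2}\to0 .$$
So the estimator converges in probability to $0$ rather than to $\sigma(2\beta_1)$.

The argument of Reinert and Xu passes from convergence of subgraph densities to convergence of $n_k/N_k$. That step is not valid, since these counts are not subgraph densities and the denominator is not controlled.

### 5.2 A model in which typical values also fail

Let the statistics be the edge, the 2-star, the 3-star, the triangle and $K_4$, and take $\beta=0$. Then Assumption 1 holds, $X\sim\mathrm{ER}(1/2)$ and $q_s\equiv1/2$. We claim that, for each $s$,
$$\mathbb P\big(\Delta_rt(X)=\Delta_st(X)\text{ for some }r\ne s\big)=O(n^{-1/2}). \tag{7}$$

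The vector $\Delta_st$ determines $T_s$ up to exchanging its first two coordinates. It also determines the number $f_s$ of edges among the common neighbours of $s$. Fix $r\ne s$ and reveal the graph in stages.

First reveal the pairs meeting $s$, and then those meeting $r$.

- If $r\cap s=\emptyset$, then $T_r$ is a known shift of an injective linear image of a multinomial vector with $n-4$ trials and four equally likely cells. It matches $T_s$, up to the exchange, with probability $O(n^{-3/2})$.
- If $|r\cap s|=1$, a match requires a binomial degree to take one of two values. This has probability $O(n^{-1/2})$.

Each vertex outside $r\cup s$ is, independently and with probability at least $1/8$, a common neighbour of $s$ but not of $r$. Except with exponentially small probability, there are at least $n/16$ such vertices. The pairs among them are still unrevealed, and they contribute to $f_s$ but not to $f_r$. Hence $f_s=f_r$ has conditional probability $O(1/n)$.

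Summing over $r$ gives $O(n^2\cdot n^{-5/2})+O(n\cdot n^{-3/2})$, which proves (7).

Thus $\hat q_s(X)=X_s$ with probability tending to one, and the average error in Proposition 4 tends to $1/2$. In this model the first step of SteinGen changes the graph with probability $O(n^{-1/2})$, whereas a true Glauber step changes it with probability $1/2$.

## 6. Conclusion and discussion

The stability theorem follows at full strength from one resampling step in a closest coupling, and the diversity guarantee follows from the same coupling.

For consistency the results are necessarily weaker than the original claim. The counting estimator is consistent at a random pair for star and triangle statistics, and a pooled estimator is consistent at a random pair for all statistics. The exponent $1/30$ has not been optimised.

Both results concern a graph drawn from the model. They do not control the error accumulated over the order $N\log N$ re-estimation steps recommended for SteinGen, and we leave that question open.
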